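\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=0.9in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf1}\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Vol}{\mathcal V}\newcommand{\cut}{\operatorname{cut}}
\newcommand{\diag}{\operatorname{diag}}\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}\newcommand{\pen}{\operatorname{pen}}
\numberwithin{equation}{section}
\title{Tight Search Exponents for\\Spectral Approximation of Matroid Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
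We study the running time needed to approximate edge coverage with nonnegative vertex rewards under a matroid constraint. Rezazadeh showed that searching $q$ spectral directions gives the factor $1-\lambda_{q+1}-\varepsilon$ in time $(2+q/\varepsilon)^{O(q+1)}N^{O(1)}$. Here $N$ is the input length, and the losses $1/4\ge\lambda_1\ge\lambda_2\ge\cdots\ge0$ come from the negative normalized adjacency eigenvalues on the span of basis differences. We give a randomized algorithm with factor $1-\delta$ and running time $\Vol(\delta)(N/\delta)^{O(1)}$, where $\Vol(\delta)=\prod_j\max\{1,\lambda_j/\delta\}^{1/2}$. Three lower bounds limit further improvement. First, for $\lambda\le1/4$ and $\delta\le10^{-4}\lambda$, instances of size polynomial in $q/\delta$ with $\lambda_1\le\lambda$ and $\lambda_{q+1}=0$ require $\Omega((10^{-4}\lambda/\delta)^{q/2})-1$ independence queries. This bound is unconditional, and it matches the algorithm up to the constant in the base and polynomial factors. Second, under the randomized Strong Exponential Time Hypothesis, the exponent of $\Vol$ is asymptotically optimal for every fixed profile of bounds $\lambda_j\le\delta^{1-\gamma_j}$ with large $\sum_j\gamma_j$, already for explicit transversal matroids. Third, under the same hypothesis and for each fixed $q\ge5$ and $\eta>0$, weighted maximum $k$-vertex cover with at most $q$ negative eigenvalues has no approximation scheme running in time $O((N+1/\delta)^{q/2-1-\eta})$.
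\end{abstract}

\section{Introduction and prior work}
A set $S$ of vertices earns the weight of each edge that it touches and a nonnegative reward for each of its members. Call the total $f(S)$, and let $\OPT$ be its largest value on the independent sets of a matroid. A $3/4$ approximation is known for every instance~\cite{HS}. Rezazadeh~\cite{Rez} obtains better factors by searching a grid along the $q$ most negative adjacency directions that the matroid permits. We ask how much of this search is necessary.

The upper bound comes from charging each direction separately. The projection of an optimal basis lies in a known ellipsoid. A suitably tilted random line passes close enough to it with probability comparable to a ratio of volumes. A direction that would cost loss $\lambda_j$ if ignored then contributes only the factor $\sqrt{\lambda_j/\delta}$ to the time needed for loss $\delta$.

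The lower bounds reverse this picture. We build base polytopes whose curvature almost cancels that of the objective, so that a whole $q$-dimensional grid of projections is nearly tied. A local change then favors one grid point. The change has to preserve the matroid axioms, its gain has to be quadratic in the grid spacing, and the ground set has to be far smaller than the grid.

\subsection{Results and computational model}
The parameters of~\cite{Rez} are the largest normalized adjacency eigenvalue $\varrho$ and thresholds $\tau_0\ge\tau_1\ge\cdots$, recalled in Section~\ref{sec:problem}. Define the \emph{losses} and the \emph{spectral volume} by
\begin{equation}\label{eq:vol}
 \lambda_j=\frac{\varrho\tau_{j-1}}{2(\varrho+\tau_{j-1})}\quad(j\ge1),
 \qquad
 \Vol(\delta)=\prod_{j\ge1}\max\Bigl\{1,\frac{\lambda_j}{\delta}\Bigr\}^{1/2}.
\end{equation}
In this notation, \cite[Theorem~6.4]{Rez} has loss $\lambda_{q+1}+\varepsilon$, and its grid has $O(\sqrt{q/\varepsilon})^q$ points.

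Theorem~\ref{thm:alg} attains loss $\delta$ in randomized time $\Vol(\delta)(N/\delta)^{O(1)}$. It removes the factor $q^{q/2}$ from the grid size and allows $\varepsilon=0$ whenever $\tau_q>0$. If $\lambda_1\le\lambda$ and $\lambda_{q+1}\le\delta\le\lambda$, then $\Vol(\delta)\le(\lambda/\delta)^{q/2}$. Theorem~\ref{thm:oracle} proves that this quantity is necessary in the independence-oracle model, up to replacing $\delta$ by $10^4\delta$.

Theorems~\ref{thm:profile} and~\ref{thm:card} concern explicit matroids and assume the randomized Strong Exponential Time Hypothesis (SETH). The first shows, for transversal matroids, that the whole product in~\eqref{eq:vol} is needed even when the losses have very different sizes. The second recovers the exponent $q/2$, up to an additive constant, under a cardinality constraint and without vertex rewards.

\subsection{Earlier results and borrowed ideas}
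Searching a few nonconcave directions goes back at least to Vavasis~\cite{Vav}; see~\cite{AHRS} for a recent threshold-rank algorithm. Onn and Rothblum~\cite{OR} maximize convex functions of a fixed number of linear forms over a matroid exactly. The losses $\lambda_j$ and the restriction to basis differences are from~\cite{Rez}, and our Lemma~\ref{lem:minorant} reorganizes its residual identity. The product $\Vol$ is the familiar leading term in the covering number of an ellipsoid~\cite{DPP}. The tilt of our random line is suggested by Gaussian rate--distortion coding.

For general convex bodies, exponents of half the dimension arise from packing disjoint caps~\cite{Dud}. Hiding one exceptional basis behind an oracle is also classical~\cite{JK}. Doron-Arad, Kulik, and Shachnai~\cite{DKS} use oracle arguments to exclude fully polynomial schemes for matroid problems with a linear constraint. Section~\ref{sec:oracle} carries out a cap packing inside base polytopes on few elements. It absorbs a perturbation into a strictly submodular function, a device used by Vondr\'ak~\cite{Von}.

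Norm maximization and related quadratic problems are W[1]-hard in the dimension~\cite{KKW,FGHS,AH}, and parabola gadgets appear in that literature. Those results do not fix the constant in the exponent. Grouping Boolean variables into a few large variables is standard in reductions from SETH~\cite{PW}. We know of no earlier published lower bound that determines the accuracy exponent for spectral coverage algorithms.

Section~\ref{sec:problem} sets up the concave subproblems, and Section~\ref{sec:alg} chooses their centers. Section~\ref{sec:oracle} proves the query bound. Section~\ref{sec:explicit} treats explicit matroids. Consequences and limits are collected in Section~\ref{sec:scope}, and finite precision is handled in Appendix~\ref{app:bits}.

\section{Problem and concave minorants}\label{sec:problem}
We follow the conventions of~\cite{Rez}. The matroid $M$ has ground set $V$, with $|V|=n$, and base polytope $B(M)$. The objective is
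\[
 f(S)=\sum_{v\in S}\ell_v+\sum_{\{u,v\}}w_{uv}\one[S\cap\{u,v\}\ne\varnothing],
\]
with nonnegative rational data of total binary length $N$. Let $A=(w_{uv})$ have zero diagonal, and put $b_v=f(\{v\})$, $D=\diag(b)$, and $F(x)=b^\top x-\frac12x^\top Ax$. Then $F(\one_S)=f(S)$. Because $F$ is convex along every direction $e_u-e_v$, swap rounding turns an explicit convex combination $x$ of bases into a basis of value at least $F(x)$ in polynomial time~\cite{CVZ}, \cite[Appendix~A]{Rez}.

After the preprocessing of~\cite[Sections~2 and~5]{Rez}, $M$ has no loops and $D$ is positive definite. We assume $A\ne0$, since greedy is otherwise exact. Put $\varrho=\lambda_{\max}(D^{-1/2}AD^{-1/2})$. By~\cite[Lemma~5.1]{Rez},
\begin{equation}\label{eq:rho}
 -\varrho D\preceq A\preceq\varrho D,\qquad
 0<\varrho\le\max_v\frac{\sum_uw_{uv}}{b_v}\le1.
\end{equation}
Let $\mathcal T$ be the span of the differences of basis indicators. Choose a $D$-orthonormal basis $u_1,\dots,u_s$ of $\mathcal T$ that diagonalizes the form $A$, with $u_j^\top Au_j$ nondecreasing. Then $\tau_{j-1}=\max\{0,-u_j^\top Au_j\}$ for $j\le s$, and later thresholds are zero. In particular, $\lambda_j\le\min\{\varrho/4,\tau_{j-1}/2\}$. We write $|y|$ for the Euclidean norm of a vector and $t_+=\max\{t,0\}$.

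The losses are the positive curvatures of $F$ in coordinates where every basis has squared length at most its value.

\begin{lemma}[Concave minorants]\label{lem:minorant}
There are linear forms $y_j$, one for each positive $\lambda_j$, such that $\sum_jy_j(\one_S)^2\le f(S)$ for every $S$, and such that
\[
 F_a(x)=F(x)-\sum_j\lambda_j\bigl(y_j(x)-a_j\bigr)^2
\]
is concave on $B(M)$ for every real vector $a$.
\end{lemma}
\begin{proof}
The matrix $R=D-A/\varrho$ is positive semidefinite. The vectors $u_j$ are $R$-orthogonal, and $u_j^\top Ru_j=1+\tau_{j-1}/\varrho$ when $\lambda_j>0$. Set
\[
 y_j(x)=\frac{u_j^\top Rx}{\sqrt{1+\tau_{j-1}/\varrho}}.
\]
For a zero-one vector $x$ we have $x^\top Dx=b^\top x$ and $x^\top Ax\ge0$. Bessel's inequality gives
\[
 \sum_jy_j(x)^2\le x^\top Rx=b^\top x-x^\top Ax/\varrho\le F(x).
\]

Write a point of $B(M)$ as $x_0+\sum_j\xi_ju_j$. Neither $F$ nor $F_a$ has a cross term $\xi_i\xi_j$. If $\lambda_j>0$, the coefficient of $\xi_j^2$ in $F_a$ is $\tau_{j-1}/2-\lambda_j(1+\tau_{j-1}/\varrho)=0$. Every other such coefficient is $-u_j^\top Au_j/2\le0$.
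\end{proof}

If $y^*$ is the coordinate vector of an optimal basis, maximizing $F_a$ and rounding therefore gives value at least
\begin{equation}\label{eq:branch}
 \OPT-\sum_j\lambda_j(y_j^*-a_j)^2,\qquad\text{where }|y^*|^2\le\OPT.
\end{equation}

\section{Random lines and the spectral volume}\label{sec:alg}
It remains to find a good center $a$. A product grid wastes a constant factor in every dimension. The next lemma loses only the dimension itself.

\begin{lemma}[A tilted random line]\label{lem:line}
Let $\theta\in(0,1)^k$ and $y\in\R^k$, and let $g$ be uniform on the unit sphere of $\R^k$. With probability at least $k^{-1}\prod_j\sqrt{\theta_j}$, there is a real $\sigma$ for which $a_j=\sigma\sqrt{1-\theta_j}\,g_j$ satisfies
\begin{equation}\label{eq:good}
 \sum_j(y_j-a_j)^2/\theta_j\le|y|^2.
\end{equation}
\end{lemma}
\begin{proof}
If $y=0$ or $k=1$, we can take $a=y$. Otherwise put $v_j=\sqrt{1-\theta_j}\,y_j$. Expanding each square and using $|g|=1$ gives
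\begin{equation}\label{eq:identity}
 \sum_j\frac{(y_j-a_j)^2}{\theta_j}-|y|^2
 =\sum_j\frac{(\sigma g_j-v_j)^2}{\theta_j}-\sigma^2.
\end{equation}
Let $\mathcal E=\{e:\sum_je_j^2/\theta_j\le1\}$, which lies in the open unit ball. Suppose $g=e+tv$ with $e\in\mathcal E$. Then $t\ne0$, and $\sigma=1/t$ makes the right side of~\eqref{eq:identity} nonpositive.

Such a representation exists exactly when the orthogonal projection of $g$ onto $v^\perp$ lies in the projection of $\mathcal E$. Put $\Theta=\diag(\theta)$, and let $\omega_k$ be the volume of the $k$-dimensional unit ball. The compression of $\Theta$ to $v^\perp$ has determinant $\det\Theta\cdot v^\top\Theta^{-1}v/|v|^2\ge\det\Theta$. Hence the projected ellipsoid has volume at least $\omega_{k-1}\sqrt{\det\Theta}$. Its preimage in each of the two hemispheres has at least this area. The sphere has area $k\omega_k\le2k\omega_{k-1}$.
\end{proof}

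The algorithm samples such lines and scans each one.

\begin{theorem}[Spectral-volume algorithm]\label{thm:alg}
For rational $0<\delta<1$, a randomized algorithm with an independence oracle returns an independent set that has value at least $(1-\delta)\OPT$ with probability at least $2/3$. Its running time is
\[
 \boxed{\quad\Vol(\delta)\,(N/\delta)^{O(1)},\quad}
\]
where $N$ includes the encoding of $\delta$ and the exponent is absolute.
\end{theorem}
\begin{proof}
Scale the objective so that $\max_vb_v=1$; then $1\le\OPT\le n$. Put $\kappa=1-1/(2n)$, let $k$ be the number of losses above $\kappa\delta$, and set $\theta_j=\kappa^2\delta/\lambda_j<\kappa$ for $j\le k$. Every center will have $a_j=0$ for $j>k$. If $k=0$, use only $a=0$. Otherwise draw $\lceil2k\prod_j\theta_j^{-1/2}\rceil$ independent unit vectors $g$. Since $\kappa^n\ge1/2$, this number is $O(n\Vol(\delta))$.

With probability at least $1-e^{-2}$, one of the lines contains a point $a$ satisfying~\eqref{eq:good} for the first $k$ coordinates of $y^*$. For that point,
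\[
 \sum_j\lambda_j(y_j^*-a_j)^2
 \le\kappa^2\delta\sum_{j\le k}(y_j^*)^2+\kappa\delta\sum_{j>k}(y_j^*)^2
 \le\kappa\delta\OPT.
\]
Inequality~\eqref{eq:good} also gives $|a|\le2|y^*|\le2\sqrt n$. As $1-\theta_j>1/(2n)$, we have $|\sigma|\le3n$. On $[-3n,3n]$, the sum in~\eqref{eq:branch} is $2n$-Lipschitz in $\sigma$.

For each line, try a grid of spacing at most $\delta/(16n^2)$ in this interval. Maximize $F_a$, round, and keep the best basis. By~\eqref{eq:branch}, its value is at least
\[
 (1-\kappa\delta)\OPT-\frac{\delta}{8n}\ge(1-\delta)\OPT+\frac{3\delta}{8n}.
\]
Appendix~\ref{app:bits} shows that the last term pays for all numerical errors.
\end{proof}

\section{An unconditional query lower bound}\label{sec:oracle}
The graph in this section is very simple. All uncertainty is in the matroid, and computation between queries is unrestricted.

\begin{theorem}[The exponent $q/2$ is necessary]\label{thm:oracle}
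Let $q\ge1$, $0<\lambda\le1/4$, and $0<\delta\le10^{-4}\lambda$. There are an objective and a distribution on matroids with the following properties. The graph consists of $q$ disjoint unit-weight complete bipartite graphs on at most $q^2\lambda/\delta$ vertices in total. The rewards are integers bounded by a polynomial in $q/\delta$. Every instance has $\lambda_1\le\lambda$ and $\lambda_{q+1}=0$. A randomized algorithm making at most $Q$ independence queries returns an independent set of value at least $(1-\delta)\OPT$ with probability at most
\[
 \boxed{\quad(Q+1)\bigl(10^4\delta/\lambda\bigr)^{q/2}.\quad}
\]
\end{theorem}

Throughout the section, $L$ is the largest multiple of four with $36L^2\le\lambda/\delta$. Thus $L\ge16$. Put $m=5qL$ and $\Gamma=\lceil1/(4\lambda)\rceil\le1/(2\lambda)$.

\subsection{A cut function with a quadratic profile}
Let $X=[2q]\times[L]$. We call $(i,h)\in X$ a \emph{block} in \emph{group} $i$ at \emph{height} $h$. Form an auxiliary complete graph on $X$, in which two blocks at heights $h,h'$ are joined with weight
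\[
 \omega(h,h')=1+\one\bigl[\min(h,h')\le|h-h'|\bigr]\in\{1,2\}.
\]
Let $\cut(T)$ be the weight leaving $T\subseteq X$. This graph defines the matroids, not the objective. The weights are chosen so that
\begin{equation}\label{eq:mu}
 \mu(t):=\sum_{h-h'=t}\omega(h,h')=\min\{L,\,2(L-|t|)_+\}
\end{equation}
is constant on the integers $|t|\le L/2$. Indeed, for $|t|\le L$ there are $L-|t|$ pairs with difference $t$, and $\min\{|t|,L-|t|\}$ of them have weight two.

For $a\in\R^q$, set $a_{i+q}=-a_i$ and $c^a_{(i,h)}=h+a_i$. The norm $|a|$ always refers to the first $q$ coordinates. Define
\[
 H(a)=\sum_{\{\alpha,\alpha'\}\subseteq X}\omega_{\alpha\alpha'}|c^a_\alpha-c^a_{\alpha'}|
 =\int_{\R}\cut(\{c^a>t\})\,dt,
 \qquad \mathcal A=\Z^q\cap[-L/4,L/4]^q.
\]

\begin{lemma}[Quadratic profile]\label{lem:profile}
For all $a\in\R^q$, we have $H(a)\le H(0)+4qL|a|^2+q^2L/2$. For $a\in\mathcal A$, we have $H(a)=H(0)+4qL|a|^2$.
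\end{lemma}
\begin{proof}
Put $\Delta(s)=\sum_t\mu(t)|t+s|$, so that $H(a)=\frac12\sum_{i,j\in[2q]}\Delta(a_i-a_j)$. The function $\Delta$ is even, and its second difference at an integer $s$ is $2\mu(s)$. By~\eqref{eq:mu}, $\Delta(s)\le\Delta(0)+Ls^2$ at all integers, with equality for $|s|\le L/2$. It is linear between consecutive integers, so $\Delta(s)\le\Delta(0)+L(s^2+1/4)$ for all real $s$. Finally, $\sum_{i,j\in[2q]}(a_i-a_j)^2=8q|a|^2$.
\end{proof}

\subsection{Hidden perturbations of the rank bounds}
For $a\in\mathcal A$ and an integer $t$, put $T^a_t=\{c^a>t\}$. If $L/4\le t\le3L/4$, this set has exactly $L-t+a_i$ blocks in group $i$. Consequently, for $L/4<t\le3L/4$ the level $\{c^a=t\}$ has one block in every group. Let $J=\{L/4+1,L/4+3,\dots,3L/4-1\}$, a set of $L/4$ integers, and define
\begin{gather*}
 \beta_a(T)=\sum_{t\in J}\bigl(2q-|T\triangle T^a_t|\bigr)_+^2,\\
 r_\circ(T)=m|T|+\cut(T),\qquad r_a(T)=r_\circ(T)+\beta_a(T).
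\end{gather*}
The perturbation is spread along a chain of sets. Raising the bound near only one of them would lose a factor of order $L$ in the gain.

\begin{lemma}[Submodularity is preserved]\label{lem:submod}
The functions $r_\circ$ and $r_a$ are integral, nondecreasing, and submodular. They equal zero at $\varnothing$ and $m|X|$ at $X$.
\end{lemma}
\begin{proof}
Extend $\beta_a$ to $x\in[0,1]^X$ by replacing $|T\triangle T^a_t|$ with $\|x-\one_{T^a_t}\|_1$. On the cube this distance is affine, with coefficients $\pm1$. Distinct centers with $t\in J$ are at distance at least $4q$, so at most one summand is positive at any point. The extension therefore has first partial derivatives at most $4q$ in absolute value. On every two-dimensional face, its mixed second derivative is at most $2$ almost everywhere. Integrating shows that the mixed second differences of $\beta_a$ are at most $2$. Those of $\cut$ are $-2\omega_{\alpha\alpha'}\le-2$. This proves submodularity.

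Adding a block lowers $\cut$ by at most $4qL$ and $\beta_a$ by at most $4q$, and $m\ge4qL+4q$. Finally, each center is at distance at least $2q$ from both $\varnothing$ and $X$.
\end{proof}

Replace each block $\alpha$ by a set $V_\alpha$ of $2m$ vertices, and write $V_T=\bigcup_{\alpha\in T}V_\alpha$. There are $20q^2L^2\le q^2\lambda/\delta$ vertices. For any integral, nondecreasing, submodular $r$ with $r(\varnothing)=0$, the sets $I$ satisfying $|I\cap V_T|\le r(T)$ for all $T\subseteq X$ form a matroid~\cite{Edm}. Let $M_\circ$ and $M_a$ be the matroids given by $r_\circ$ and $r_a$.

Taking any $m$ vertices from every block gives a basis of each matroid. Describe a set $B$ by $z_\alpha=|B\cap V_\alpha|-m$. Then $B$ is a basis of $M_a$ exactly when
\begin{equation}\label{eq:bases}
 z(X)=0,\qquad z(T)\le\cut(T)+\beta_a(T)\quad(T\subseteq X).
\end{equation}
For $M_\circ$, omit $\beta_a$.

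\subsection{The objective gap}
For each $i\le q$, join every vertex of group $i$ to every vertex of group $i+q$ by a unit-weight edge. All degrees equal $2mL=10qL^2$. A vertex at height $h$ receives the reward $4qLh+10qL^2(\Gamma-1)$. The adjacency matrix has exactly $q$ negative eigenvalues, so $\lambda_{q+1}=0$. By~\eqref{eq:rho}, $\lambda_1\le\varrho/4\le1/(4\Gamma)\le\lambda$.

Let $s_i$ be the sum of $z$ over group $i$. The $i$th bipartite graph has $(mL-s_i)(mL-s_{i+q})$ uncovered edges. Since $\sum_{i\le2q}s_i=0$ on bases, there is a constant $f_0$ with
\begin{equation}\label{eq:value}
 f(B)=f_0+4qL\bigl(\langle c^0,z\rangle-H(0)\bigr)-\sum_{i\le q}s_is_{i+q}.
\end{equation}
Here $c^0$ is the height function. With $d_i=s_i-s_{i+q}$, we also have $\langle c^a,z\rangle=\langle c^0,z\rangle+\langle a,d\rangle$. The reward slope $4qL$ makes the quadratic terms cancel in both parts of the next proof.

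\begin{lemma}[Value gap]\label{lem:gap}
The optimum under $M_\circ$ is at most $f_0+2q^3L^2$. For every $a\in\mathcal A$, the optimum under $M_a$ is at least $f_0+4q^3L^2$ and at most $140\Gamma q^3L^4$.
\end{lemma}
\begin{proof}
For a basis of $M_\circ$ and any real $a$, we have $\langle c^a,z\rangle=\int z(\{c^a>t\})\,dt\le H(a)$. Take $a=d/(8qL)$ and apply Lemma~\ref{lem:profile}:
\[
 \langle c^0,z\rangle-H(0)\le\frac{q^2L}2-\frac{|d|^2}{16qL}.
\]
Substitute this in~\eqref{eq:value} and use $-s_is_{i+q}\le d_i^2/4$. This proves the first claim.

Now fix $a\in\mathcal A$. Order the blocks by nonincreasing $c^a$, breaking ties uniformly at random. For every order, the successive marginal values of the submodular function $\cut+\beta_a$ satisfy~\eqref{eq:bases}~\cite{Edm}. Their expectation $z=z'+z''$ does too. The cut contributes
\[
 z'_\alpha=\sum_{\alpha'\ne\alpha}\omega_{\alpha\alpha'}\sgn(c^a_\alpha-c^a_{\alpha'}).
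\]
On prefixes of these orders, $\beta_a$ depends only on the prefix size. Also, $\beta_a(T^a_t)$ equals $4q^2$ for $t\in J$ and zero for all other integers $t$. Hence, for each $t\in J$, the vector $z''$ equals $2q$ on level $t+1$ and $-2q$ on level $t$. It vanishes elsewhere. Thus $z$ is integral and $|z_\alpha|\le4qL+2q\le m$, so $z$ describes a basis of $M_a$.

The vector $z''$ sums to zero on every group. For an integer $|s|\le L/2$, equation~\eqref{eq:mu} gives $\sum_t\mu(t)\sgn(t+s)=2Ls$. It follows that
\[
 s_i=\sum_{j\le2q}2L(a_i-a_j)=4qLa_i,\qquad
 \langle a,d\rangle=8qL|a|^2,\qquad
 -\sum_{i\le q}s_is_{i+q}=16q^2L^2|a|^2.
\]
Moreover, $\langle c^a,z'\rangle=H(a)$ and $\langle c^a,z''\rangle=4q^2|J|=q^2L$. Lemma~\ref{lem:profile} now gives $\langle c^0,z\rangle-H(0)=q^2L-4qL|a|^2$. By~\eqref{eq:value}, this basis has value $f_0+4q^3L^2$.

For the last claim, a basis has $10q^2L^2$ vertices, each of singleton value at most $14\Gamma qL^2$.
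\end{proof}

\subsection{What one query can reveal}
A single rank inequality is relaxed by only a few of the perturbations. Their number does not depend on $L$.

\begin{lemma}[Locality]\label{lem:local}
For each $T\subseteq X$, at most $6^q$ vectors $a\in\mathcal A$ have $\beta_a(T)>0$.
\end{lemma}
\begin{proof}
Let $2p_i$ be the number of blocks of $T$ in group $i$ minus the number in group $i+q$. For $T^a_t$ with $t\in J$, this difference is $2a_i$. Hence $|T\triangle T^a_t|\ge2\|a-p\|_1$, and $\beta_a(T)>0$ forces $\|a-p\|_1<q$. The number of such integer vectors is at most
\[
 \sum_{a\in\Z^q}2^{q-\|a-p\|_1}=2^q\prod_{i\le q}\sum_{t\in\Z}2^{-|t-p_i|}\le6^q.
\]
Each inner sum is $3$ or $2\sqrt2$, according to whether $p_i$ is an integer or a half-integer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Choose $M_a$ with $a$ uniform in $\mathcal A$. We have $\delta\le\lambda/(36L^2)<1/(70\Gamma L^2)$. By Lemma~\ref{lem:gap}, every $(1-\delta)$-approximate solution for $M_a$ is dependent in $M_\circ$.

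Fix the random bits, and run the algorithm on $M_\circ$ for at most $Q$ queries. Its queries and its output, if any, form a list of at most $Q+1$ sets. Every set independent in $M_\circ$ is independent in $M_a$. For each dependent set in the list, fix one violated inequality, indexed by some $T\subseteq X$. If $\beta_a$ vanishes on all these sets $T$, the run on $M_a$ is identical and does not succeed. By Lemma~\ref{lem:local}, the success probability is at most $(Q+1)\bigl(6/(L/2+1)\bigr)^q$.

Put $s=\sqrt{\lambda/\delta}\ge100$. Then $L>s/6-4$, so $(L/2+1)/6>s/72-1/6\ge s/100$. Average over the random bits.
\end{proof}

\section{Explicit matroids}\label{sec:explicit}
We now remove the oracle. We use SETH~\cite{IP} in its randomized form: for every $\eta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables has no bounded-error algorithm running in time $O(2^{(1-\eta)\nu})$. Formulas have $m=\nu^{O(1)}$ nonempty clauses. An algorithm \emph{solves} a coverage instance with loss $\delta$ if it returns a feasible set of value at least $(1-\delta)\OPT$ with probability at least $2/3$.

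Both reductions first produce a squared norm plus a linear term. Squared distances turn this expression into coverage. For vertex data $\phi$, write $\phi(B)=\sum_{v\in B}\phi_v$.

\begin{lemma}[Coverage realization]\label{lem:realize}
Let $M$ be a loopless matroid of rank $r$ on $n$ elements, and let $\|\cdot\|^2$ be a rational positive-definite form on $\R^d$. Suppose $\phi_v\in\Q^d$ and $\psi_v\in\Q$ satisfy $\|\phi_v\|^2\le U$ and $|\psi_v|\le nU$, where $U>0$ is rational. There is a coverage objective with $\ell_v\ge nU$, with $5nU\le b_v\le8nU$, and with
\[
 f(B)=6rnU+\|\phi(B)\|^2+\psi(B)
\]
on bases. Moreover, $x^\top Ax=-2\|\sum_vx_v\phi_v\|^2$ whenever $\sum_vx_v=0$.
\end{lemma}
\begin{proof}
Put $w_{uv}=\|\phi_u-\phi_v\|^2$. Weighted degrees are at most $4nU$. Choose the rewards so that $b_v=6nU+r\|\phi_v\|^2+\psi_v$. The edges inside a basis have total weight $r\sum_{v\in B}\|\phi_v\|^2-\|\phi(B)\|^2$, and subtracting this from $b(B)$ gives $f(B)$. The last identity follows by expanding the squared distances.
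\end{proof}

\subsection{Losses of different sizes}
A \emph{profile} is a rational sequence $1\ge\gamma_1\ge\dots\ge\gamma_q>0$. Write $|\gamma|=\sum_j\gamma_j$. An instance with requested loss $\delta$ \emph{obeys} the profile if
\[
 \lambda_j\le\delta^{1-\gamma_j}\quad(j\le q),\qquad\lambda_{q+1}=0.
\]
Such an instance has $\Vol(\delta)\le\delta^{-|\gamma|/2}$. One might hope to search the large losses first and the small ones afterward, paying a sum instead of a product. The next theorem excludes this.

\begin{theorem}[The full product is needed]\label{thm:profile}
Assume SETH. For every $0<\eta<1$ and $C\ge1$ there is a number $\Gamma_0$ with the following property. For no profile with $|\gamma|\ge\Gamma_0$ can all instances obeying it be solved in time
\[
 O\bigl(\delta^{-(1-\eta)|\gamma|/2}N^C\bigr).
\]
This holds even for transversal matroids given by their bipartite graphs.
\end{theorem}

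The natural gadget lets one agent choose a satisfying assignment for each clause. It selects only a tiny fraction of the ground set, which inflates the normalized eigenvalues. We instead use many translates of this agent on a shared set of elements. Translates making the same choice never collide, and together they select a constant fraction of the elements.

\begin{proof}
Choose $k$ so that $k$-SAT has no algorithm running in time $O(2^{(1-\eta/3)\nu})$, and put $\Gamma_0=2C(2k+4)/\eta$. Fix a profile with $|\gamma|\ge\Gamma_0$. Implied constants may depend on $k$, $C$, and $\gamma$.

Split the variables of a formula into $q$ groups. After padding, group $i$ has $\lceil\gamma_i\nu/|\gamma|\rceil$ variables. Identify its assignments with the integers in $[0,L_i)$. With $L=2^{\lceil\nu/|\gamma|\rceil}$, each $L_i$ divides $L$ and satisfies $L_i\le2L^{\gamma_i}$. Let $m_i$ count the clauses meeting group $i$. Adding tautologies if needed, assume $m_i\ge1$.

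\emph{The matroid.} For a clause $c$, let $I_c$ be the set of groups that it meets. Let $O_c\subseteq\Z^q$ contain the vectors supported on $I_c$ with $i$th coordinate in $[0,L_i)$. Let $P_c\subseteq O_c$ contain those that satisfy $c$. Create an agent for each pair $(o,t)\in O_c\times[qL^2]$. This agent is adjacent to the elements
\[
 \bigl(o+p,\ t+|p|^2\bigr),\qquad p\in P_c.
\]
The elements of the gadget are the distinct pairs arising in this way. We call their two parts \emph{position} and \emph{height}. There are at most $2^{k+1}$ times as many elements as agents.

Take $L^k/|O_c|$ disjoint copies of the gadget for each clause, so that every clause has $K=qL^{k+2}$ agents. A set of elements is independent if it can be matched into the agents. Giving all agents of each clause the same $p$ matches every agent. Thus each basis arises from a choice $p^\alpha$ for every agent $\alpha$. Also $K\le n\le2^{k+1}mK$.

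\emph{The objective.} Let $\phi_v$ be the position of $v$ minus the mean of the corresponding $O_c$. Let $\psi_v$ be $-K$ times its height. Use the form $\|\phi\|^2=\sum_i\phi_i^2/m_i$, and set
\[
 E=4^{k+4}m^2,\qquad U=16qL^2(4qE)^{\lceil1/\gamma_q\rceil},\qquad \delta=\frac1{EU}.
\]
Since $|\phi_{v,i}|\le2L_i$ and heights are at most $2qL^2$, Lemma~\ref{lem:realize} applies. On a basis, $\phi(B)=\sum_\alpha p^\alpha$, and the total height is a constant plus $\sum_\alpha|p^\alpha|^2$. Let $\bar p_i$ be the mean of $p_i^\alpha$ over the $Km_i$ agents whose clauses meet group $i$. For a computable constant $f_1$,
\[
 f(B)=f_1-K\sum_\alpha\ \sum_{i\in I_{c(\alpha)}}(p_i^\alpha-\bar p_i)^2.
\]
A satisfying assignment gives a basis of value $f_1$. If there is none, round $\bar p$ to a nearest integer vector. The resulting assignment violates some clause. Every agent of that clause has a coordinate at distance at least $1/2$ from $\bar p$, so $f(B)\le f_1-K^2/4$. Since $\delta\OPT\le8n^2U\delta\le K^2/8$, a solution with loss $\delta$ decides satisfiability.

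\emph{The spectrum.} Vectors in $\mathcal T$ have coordinate sum zero, so Lemma~\ref{lem:realize} gives $\lambda_{q+1}=0$. Suppose $x\in\mathcal T$ satisfies the $j-1$ equations $\sum_vx_v\phi_{v,i}=0$ for $i<j$. By Cauchy--Schwarz,
\[
 -x^\top Ax\le2n|x|^2\sum_{i\ge j}(2L_i)^2\le32qnL^{2\gamma_j}|x|^2,
 \qquad x^\top Dx\ge5nU|x|^2.
\]
The min--max principle yields $\lambda_j\le\tau_{j-1}/2\le4qL^{2\gamma_j}/U$. Therefore $\lambda_j/\delta\le4qEL^{2\gamma_j}\le U^{\gamma_j}\le\delta^{-\gamma_j}$, and the instance obeys the profile.

Finally, $1/\delta=L^2\nu^{O(1)}$, and both $N$ and the construction time are at most $L^{2k+4}\nu^{O(1)}$. The supposed algorithm would decide $k$-SAT in time $2^{(1-\eta)\nu+\eta\nu/2}\nu^{O(1)}$, contrary to the choice of $k$.
\end{proof}

\subsection{A cardinality constraint}
Weighted maximum $k$-vertex cover is the case of a uniform matroid and zero rewards. Its matroid cannot carry clause gadgets. We use the Chinese remainder theorem to express each clause through a single linear form with small coefficients.

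\begin{theorem}[The exponent under a cardinality constraint]\label{thm:card}
Assume SETH, and fix $q\ge5$ and $\eta>0$. No algorithm solves weighted maximum vertex coverage under a cardinality constraint, with no rewards and with at most $q$ negative adjacency eigenvalues, in time $O\bigl((N+1/\delta)^{q/2-1-\eta}\bigr)$.
\end{theorem}
\begin{proof}
Put $d=q-2$, and take a $k$-SAT formula with $k$ fixed and $\nu$ large. Split the variables evenly into $d$ groups. Split each group into as few chunks as possible of at most $s=\lceil\sqrt\nu\rceil$ variables. Assign distinct primes in $(2^s,2^{s+1})$ to the $O(\sqrt\nu)$ chunks. A vector $a\in\Z^d$ encodes an assignment: a chunk in group $i$ with prime $\pi$ reads the low bits of $a_i\bmod\pi$. By the Chinese remainder theorem, every assignment has an encoding in a box $0\le a_i\le2^{\nu/d+O(\sqrt\nu)}$.

Suppose a clause $c$ meets the chunks with primes $\pi_1,\dots,\pi_j$, lying in groups $i_1,\dots,i_j$. Let $\Pi_c$ be the product of these primes, and define $t_c\in\Z^d$ by
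\[
 t_c^\top a=\sum_{l\le j}(\Pi_c/\pi_l)\,a_{i_l}.
\]
The residue of $t_c^\top a$ modulo $\pi_l$ determines $a_{i_l}\bmod\pi_l$. Thus the residue modulo $\Pi_c$ determines whether $c$ is satisfied. Choose an integer $W=2^{\nu/d+O(\sqrt\nu)}$ that bounds every $\Pi_c$, and also all coordinates and forms on the box. Let $Y_c$ be the set of integers in $[0,W]$ with a satisfying residue. Add $d$ further indices $c$ for the coordinate forms, with $Y_c=\{0,\dots,W\}$. Some integer $E=2^{O(\sqrt\nu)}$ bounds every $\|t_c\|_1$ and every gap between consecutive members of a set $Y_c$.

For real $a$, put $\pen(a)=\sum_c\dist(t_c^\top a,Y_c)^2$. A satisfiable formula has $\min\pen=0$. Conversely, suppose $\pen(a)<1/(4E^2)$. Each coordinate of $a$ then differs by less than $1/(2E)$ from that of an integer vector $a'$. Every integer $t_c^\top a'$ is at distance less than one from $Y_c$, so $a'$ encodes a satisfying assignment.

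If $Y_c=\{s_0<s_1<\cdots\}$, then for real $t$,
\[
 t^2-\dist(t,Y_c)^2=\max_j(2s_jt-s_j^2)
 =2s_0t-s_0^2+\sum_{j\ge1}\bigl(2(s_j-s_{j-1})t-(s_j^2-s_{j-1}^2)\bigr)_+.
\]
The last equality holds because the positive increments form an initial segment. Create an element $v=(c,j)$ for each increment, with $\phi_v=(s_j-s_{j-1})t_c$ and $\psi'_v=s_{j-1}^2-s_j^2$. Let $\phi_0$ and $\psi_0$ be the sums of $s_0t_c$ and $-s_0^2$ over all $c$. Put $G=\sum_ct_ct_c^\top\succeq I$ and $\|\phi\|^2=\phi^\top G^{-1}\phi$. Then
\begin{align*}
 -\min_a\pen(a)
 &=\max_S\max_a\bigl\{2(\phi_0+\phi(S))^\top a-a^\top Ga+\psi_0+\psi'(S)\bigr\}\\
 &=\|\phi_0\|^2+\psi_0+\max_S\bigl\{\|\phi(S)\|^2+\psi(S)\bigr\},
\end{align*}
where $\psi_v=\psi'_v+2\phi_0^\top G^{-1}\phi_v$ and $S$ ranges over all sets of elements.

The number $r$ of elements lies between $W$ and $(m+d)W$. Add $r$ elements with $\phi_v=0$ and $\psi_v=0$, and impose the uniform matroid of rank $r$ on the resulting $n=2r$ elements. Every $S$ extends to a basis using the added elements. We have $\|\phi_v\|\le E^2$ and $|\psi_v|\le W2^{O(\sqrt\nu)}$, so Lemma~\ref{lem:realize} applies with $U=2^{O(\sqrt\nu)}$. The optimum is a known constant minus $\min\pen$, and it is at most $8n^2U$. Hence loss $\delta=1/(64E^2n^2U)$ decides satisfiability.

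To remove the rewards, add $16n$ new vertices and join each to every old vertex $v$ with weight $\ell_v/(16n)$. Keep the cardinality bound $r$. Sets of old vertices keep their values. A new vertex has weighted degree at most $nU/2$, whereas an unselected old vertex has marginal value at least $15nU/16$. Exchanges therefore show that the optimum is unchanged. The adjacency form vanishes when $\sum_vx_v\phi_v=0$ and the old and new coordinates each sum to zero. These are $d+2$ equations, so there are at most $q$ negative eigenvalues.

The quantities $N$ and $1/\delta$ and the construction time are all at most $2^{2\nu/d+O(\sqrt\nu)}$. The supposed algorithm would decide $k$-SAT in time $2^{\max\{1-2\eta/d,\,2/d\}\nu+O(\sqrt\nu)}$. The coefficient of $\nu$ is below one and independent of $k$, contradicting SETH.
\end{proof}

\section{Consequences and limits}\label{sec:scope}
We restate the bounds in the parameters of the earlier theorem.

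\begin{corollary}[Cost of the spectral guarantee]\label{cor:source}
Suppose $\varepsilon\ge0$ and $0<\delta:=\lambda_{q+1}+\varepsilon\le1/4$. The factor
\[
 1-\frac{\varrho\tau_q}{2(\varrho+\tau_q)}-\varepsilon
\]
can be attained with probability at least $2/3$ in time $(4\delta)^{-q/2}(N/\delta)^{O(1)}$. For no $\alpha<1/2$ and no function $g$ can it be attained with that probability, for all $q$ and $\varepsilon>0$, using $g(q)\varepsilon^{-\alpha q}(N/\varepsilon)^{O(1)}$ independence queries.
\end{corollary}
\begin{proof}
At most $q$ losses exceed $\delta$, and each is at most $1/4$. Apply Theorem~\ref{thm:alg} with a rational number in $[(1-1/(2n))\delta,\delta]$, which changes $\Vol$ by at most a factor of two. For the second claim, use Theorem~\ref{thm:oracle} with $\lambda=1/4$ and $\delta=\varepsilon$. Its instances have $N=(q/\varepsilon)^{O(1)}$. Fix a sufficiently large $q$ and let $\varepsilon$ tend to zero.
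\end{proof}

For example, take $q$ disjoint connected bipartite graphs, each with normalized spectral gap at least $1/2$, under any matroid. Interlacing gives $\tau_q\le1/2$, so $\lambda_{q+1}\le1/6$. Theorem~\ref{thm:alg} then gives the factor $5/6$ in time $(3/2)^{q/2}N^{O(1)}$. This is polynomial for $O(\log N)$ components, whereas~\cite[Section~7]{Rez} states polynomial time for a fixed number of components and the factor $5/6-\varepsilon$.

\paragraph{Scope of the results.}
Our algorithm is randomized and, unlike that of~\cite{Rez}, returns no certified upper bound on $\OPT$. The constant $10^4$ is not optimized. The full product for unequal losses is shown to be necessary only under SETH, and only as a bound on time. All lower bounds are worst-case statements about classes defined by upper bounds on the losses; an individual instance with large spectral volume may be easy. We do not decide whether $5/6$ can be improved in polynomial time on connected bipartite graphs with gap $1/2$.

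\appendix
\section{Finite precision}\label{app:bits}
This appendix completes the proof of Theorem~\ref{thm:alg}. Exact eigenvectors and eigenvalue gaps are not needed. Keep the normalization $\max_vb_v=1$, and let $p$ be a precision parameter.

A rational basis of $\mathcal T$ is computable from the oracle~\cite[Lemma~6.1]{Rez}. Rational Gram--Schmidt and scalar normalization make it $D$-orthonormal. In this basis, $A$ has norm at most one. Jacobi's method reduces the squared off-diagonal norm by a factor $1-\Omega(n^{-2})$ per rotation~\cite{GVL}. Polynomially many rotations, with angles specified to polynomially many bits, therefore give a $D$-orthonormal basis with $|u_i^\top Au_j|\le2^{-p}$ for $i\ne j$. Its entries can be evaluated to any polynomial precision. By Weyl's inequality, the sorted diagonal entries are within $n2^{-p}$ of the true eigenvalues. Bisection gives a rational upper bound on $\varrho$ that is at most $\min\{1,\varrho+2^{-p}\}$. Note that $\varrho\ge\max_{u,v}w_{uv}\ge2^{-O(N)}$.

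Use these data in Lemma~\ref{lem:minorant}, with $x_0$ a basis indicator. On $B(M)$ we have $|\xi|^2\le n$. Delete the cross terms $\xi_i\xi_j$ from $F$, and delete the terms in $\xi_i$ with $i\ne j$ from $y_j$. The changes to $F$ and to the losses, and the error in the Bessel bound, are at most $2^{-p+N^{O(1)}}$. Each branch objective is now exactly an affine function minus a nonnegative combination of squares of affine functions. Rounding these coefficients to rationals preserves concavity.

The branch objectives have curvature constant $O(n)$ on $B(M)$. The conditional-gradient method with step sizes $2/(t+2)$ reaches additive error $\delta/(8n)$ after $O(n^2/\delta)$ greedy calls~\cite{Jag}. It returns an explicit rational combination of bases, as required for rounding.

A uniform unit vector is a normalized Gaussian vector. It can be simulated to error $2^{-p}$, except with probability $2^{-p}$, in time polynomial in $n$ and $p$. There are $O(n\delta^{-n/2})$ samples. Choose $p$ to be a sufficiently large polynomial in $N$ and $\log(1/\delta)$. Then the simulation fails with total probability below $1/10$, and the computed number of lines remains $O(n\Vol(\delta))$. The remaining errors sum to less than $\delta/(4n)$. Together with the optimization error, they fit within the allowance $3\delta/(8n)$.

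\end{document}
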